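# How many noisy copies determine a large matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent observations $M_i=C+O_iB_iO_i^T$ are needed to reconstruct an arbitrary real symmetric matrix $C$ of large dimension. The rotations are Haar distributed, and the noise spectra are bounded with a known limit $\nu$. Let $s$ be the sum of the squared masses of the atoms of $\nu$. For $k\ge4$ copies we prove a sharp transition at $ks=1$. Above it, a rotational invariant estimator has vanishing error for every signal. Below it, the minimax error over noise spectra arbitrarily close to $\nu$ stays away from zero. Finitely many copies therefore suffice if and only if $\nu$ has an atom. If the spectra are known exactly and the atoms are exact multiple eigenvalues, recovery above the threshold is exact with high probability. We also treat unequal noise laws in which any two atoms have total mass below one, find an anomaly for three copies, and extend the vanishing of the error to well-conditioned multiplicative noise. The critical case and efficient algorithms are left open.

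## I. Introduction

Large symmetric matrices are seldom observed without noise, and the noise is often as strong as the signal. Random Matrix Theory tells us how much can then be salvaged. In the additive model of Bun, Allez, Bouchaud and Potters [1], one sees $M=C+OBO^T$, where $O$ is a Haar rotation and $B$ has an arbitrary spectrum. Extending the work of Ledoit and Péché [2], they found the optimal Rotational Invariant Estimator (RIE) of $C$ and showed that it can be computed without knowing $C$. Some error nevertheless remains.

In this paper, the measurement is repeated a fixed number $k\geq2$ of times:
$$M_i=C+A_i,\qquad A_i=O_iB_iO_i^T,\qquad i=1,\dots,k,\tag{1}$$
with independent Haar matrices $O_i\in O(N)$. Averaging divides the squared error by $k$, and for Gaussian noise the average is a sufficient statistic. A general noise spectrum raises another possibility: *can finitely many copies remove the error altogether, and how many are needed?* We find that the answer depends on the masses of the atoms of the noise spectrum. Their positions, the shape of the continuous part and the noise amplitude play no role.

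The estimator of [1] has since been connected with Bayes optimality [3]–[5], recast in free probability [6], and extended to polynomial noise models [7] and entrywise channels [8]. These works concern one observed matrix. Two independent copies appear in [9], in a study of eigenvector overlaps. To our knowledge, the number of copies needed for complete recovery has not been considered. Since $1-s$ is Voiculescu's free entropy dimension of $\nu$ [10], our threshold resembles the information dimension threshold of Wu and Verdú [11]. Here, however, the measurements are not generic linear maps, and we shall see that counting equations can give the wrong answer.

We borrow three ideas. Our count for generic subspaces is a bilinear version of the one of Carlini, Catalisano and Geramita for quadrics [12] (see also [13]). The passage from local to global uniqueness adapts Connelly's stress argument in rigidity theory [14]. Bounding the size of a set of approximate matrix solutions by the nullity of a derivative is in the spirit of Jung [15].

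The paper is arranged as follows. Section II defines the estimator and explains why atoms matter. Section III states the results and specializes them to several ensembles. Section IV lists open problems. All proofs are in the appendices.

**Conventions.** $\mathrm{Sym}$ is the space of real symmetric $N\times N$ matrices, and $d=N(N+1)/2$ is its dimension. We set $\tau=N^{-1}\mathrm{Tr}$ and $\|X\|_2^2=\tau(X^TX)$, and write $\|X\|$ for the operator norm. For tuples, $\|\cdot\|_2^2$ is summed and $\|\cdot\|$ is maximized over the components. Subspaces are identified with orthogonal projections, and $\mathrm{Sym}(P)=P\,\mathrm{Sym}\,P$.

For a linear map $T$, $\mathrm{nul}_\sigma T$ is the largest dimension of a subspace on which $\|Tx\|_2\le\sigma\|x\|_2$. It equals the number of eigenvalues of $T^*T$ in $[0,\sigma^2]$. The letter $K$ denotes constants independent of $N$, and "w.h.p." means with probability tending to one.

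## II. Compatible matrices, atoms and stresses

### A. The estimator and the minimax error

Fix probability measures $\nu_1,\dots,\nu_k$ with compact supports, which we rescale to lie in $(-1,1)$. Let $\mathcal B_i(\varepsilon)$ be the set of $B\in\mathrm{Sym}$ with $\|B\|\le1$ whose empirical spectral distribution is within Wasserstein-1 distance $\varepsilon$ of $\nu_i$. Deterministic sequences $B_i$ are *admissible* if $B_i\in\mathcal B_i(\varepsilon_N)$ for some $\varepsilon_N\to0$.

Call $Z$ *$\varepsilon$-compatible* with the data if $M_i-Z\in\mathcal B_i(\varepsilon)$ for all $i$. Take the least $\varepsilon$ for which such matrices exist, and let $\widehat\Xi$ be the centre of the smallest $\|\cdot\|_2$-ball containing them. This estimator uses only the data and the $\nu_i$. It commutes with simultaneous rotations of the data, so it is an RIE.

The best achievable error, when the noise spectra are known to accuracy $\varepsilon$, is
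$$\mathcal R_N(\varepsilon)=\inf_{\Xi}\ \sup_{C\in\mathrm{Sym},\ B_i\in\mathcal B_i(\varepsilon)}\mathbb E\|\Xi(M_1,\dots,M_k)-C\|_2^2 .$$

### B. Relation between the atoms and the constraints

We label the atoms of all the $\nu_i$ by one index $a$. The atom $a$ belongs to the copy $i(a)$, sits at $b_a$ and has mass $p_a$. The central quantity is
$$S=\sum_a p_a^2 .$$
To see why, consider the map $\mathrm{ad}\,Y=([A_i,Y_i])_i$ on $\mathrm{Sym}^k$. Its singular values are the distances between pairs of eigenvalues of each $B_i$. For admissible sequences, therefore,
$$\lim_{\sigma\to0}\limsup_{N\to\infty}d^{-1}\,\mathrm{nul}_\sigma(\mathrm{ad})=S.\tag{2}$$
A perturbation preserves the spectrum of $A_i$ to first order when it is orthogonal to the commutant of $A_i$. The spectra thus impose about $Sd$ equations on $d$ unknowns. The linear relations among these equations form the space of *stresses*
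$$\mathcal N(A)=\Big\{Y\in\mathrm{Sym}^k:\ \mathrm{ad}\,Y=0,\ \sum_iY_i=0\Big\}.$$

A perturbation of lower rank $2tN$ feels fewer equations, so we need a count for every $t$. Put $\phi_q(t)=q^2-(q-t)_+^2$. A finite list of numbers $q_a\in(0,1)$ is *full* if
$$\sum_a\phi_{q_a}(t)\ge4t(1-t)\quad\text{for }0<t\le\min\big(\tfrac12,\,1-\max_aq_a\big).\tag{3}$$
The laws $\nu_i$ are *saturating* if there are a finite set $I$ of atoms and rationals $0<q_a<p_a$, $a\in I$, forming a full list. Letting $t\to0$ in (3) shows that then $\sum_Ip_a>2$.

## III. Recovery thresholds

### A. Free additive noise

Call admissible sequences *exact* if every $b_a$ is an eigenvalue of $B_{i(a)}$ with multiplicity $(p_a+o(1))N$. Call $Z$ a *solution* if $M_i-Z$ has the same eigenvalues as $B_i$, with multiplicities, for all $i$.

**Theorem 1.** *Suppose that the $\nu_i$ are saturating. This holds in particular if $S>1$ and $p_a+p_{a'}\le1$ for all $a\ne a'$.*

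*(i) For all admissible sequences, $\sup_C\mathbb E\|\widehat\Xi-C\|_2^2\to0$. Consequently $\lim_{\varepsilon\to0}\limsup_N\mathcal R_N(\varepsilon)=0$.*

*(ii) For exact sequences, w.h.p. $C$ is the only solution.*

**Theorem 2.** *Suppose that $S<1$.*

*(i) If $p_a+p_{a'}<1$ for all $a\ne a'$, there is $c>0$ such that $\liminf_N\mathcal R_N(\varepsilon)\ge c$ for every $\varepsilon>0$.*

*(ii) For all admissible sequences, the solutions almost surely include a manifold through $C$ of dimension at least $(1-S-o(1))d$.*

These are proved in Appendices B and C. We now specialize them.

#### 1) Identical noise laws

Let all $\nu_i$ equal $\nu$. Let $p$ be the largest mass of an atom and $s=\sum_b\nu(\{b\})^2$, so that $S=ks$.

For $k\ge4$ the restrictions on pairs of atoms disappear. Indeed $ks<1$ forces $p<1/2$, while if $p>1/2$ we may use the full list $(\frac12,\frac12,\frac12,\frac12)$. Hence, for every $\nu$ and every $k\ge4$,
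$$\boxed{\ \text{the error vanishes if } ks>1,\ \text{ and does not if } ks<1.\ }\tag{4}$$

For example:

- If $\nu$ has no atom, no finite $k$ is enough.
- If $\nu$ is uniform on $\ell\geq3$ levels, $\ell+1$ copies suffice and $\ell-1$ do not.
- If $\nu$ is a Marčenko–Pastur law with $q=N/T>1$, then $s=(1-1/q)^2$. For noise of rank $0.9N$, 101 copies suffice and 99 do not.

#### 2) Three copies

If $p<1/2$, the rule (4) holds for $k=3$ as well. If $p\ge1/2$, we show in Appendix C that Theorem 1 applies when
$$3p+\sqrt{3(s-p^2)}>2.\tag{5}$$
Under the opposite strict inequality, exact sequences almost surely have a manifold of solutions whose dimension is of order $N^2$. With a single atom, uniqueness thus sets in at $p=2/3$, whereas counting equations predicts $1/\sqrt3$. In this exceptional range we prove non-uniqueness only, and no lower bound on $\mathcal R_N$.

#### 3) Two copies

For $k=2$ and any $\varepsilon>0$, Appendix C gives
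$$\liminf_N\mathcal R_N(\varepsilon)\ge\tfrac18\mathrm{Var}(\nu_1)\mathrm{Var}(\nu_2).\tag{6}$$

#### 4) Signal with a known spectrum

Suppose that the signal is restricted by $-C\in\mathcal B_0(\varepsilon)$, for a further law $\nu_0$. This amounts to one more observation, $M_0=0$, with noise $A_0=-C$. All the statements above then hold for the list $\nu_0,\dots,\nu_k$. Indeed, rotation invariance of $\widehat\Xi$ and of the solution set lets us take the eigenvectors of $C$ to be Haar distributed. The lower bounds are proved for estimating one noise matrix from its differences with the others, which is exactly this problem.

For instance, let the signal law have mass $1-\alpha$ at zero and no other atom. If the noise laws are identical with $p<\min(\alpha,1/2)$, the threshold is $ks=\alpha(2-\alpha)$. The one-observation setting of [1] falls under (6).

### B. Free multiplicative noise

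Now let $M_i=\sqrt C A_i\sqrt C$ with $C>0$ and $B_i\ge\beta$, for a fixed $\beta>0$.

**Theorem 3.** *Let the $\nu_i$ be saturating, and let $B_i\in\mathcal B_i(\varepsilon_N)$ with $\varepsilon_N\to0$. Fix $\eta>0$. Then w.h.p., every $Z>0$ such that each $Z^{-1/2}M_iZ^{-1/2}$ is at least $\beta$ and lies in $\mathcal B_i(\varepsilon_N)$ satisfies*
$$\|C^{-1/2}ZC^{-1/2}-1\|_2\le\eta .$$

We do not prove a converse for this model.

## IV. Conclusion and open problems

Repeated measurements can remove rotational invariant noise completely, whatever its amplitude and with no prior on the signal. Apart from the exceptions for $k\le3$, the critical number of copies is $1/s$.

Several questions remain. We have not treated $S=1$, which includes $\ell$ copies of a noise with $\ell$ equal levels. The lower bound of Theorem 2(i) uses an uncertainty $\varepsilon$ on the spectra, arbitrarily small but independent of $N$, and it would be good to remove it. Finally, $\widehat\Xi$ is defined by a nonconvex problem, and we do not know whether a polynomial time estimator reaches the same threshold.

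## Appendix A. Generic subspaces and a volume bound

### 1. A dimension count

**Lemma 1.** *If the list $q_a=n_a/N$ is full, generic subspaces $E_a,E'_a\subset\mathbb C^N$ of dimension $n_a$ satisfy $\sum_aE_a\otimes E'_a=\mathbb C^N\otimes\mathbb C^N$. Moreover, a list in $(0,1)$ is full if $\sum q_a^2\ge1$ and $q_a+q_{a'}\le1$ for all $a\neq a'$.*

*Proof.* The first conclusion fails exactly when a nonzero bilinear form $X$ vanishes on every $E_a\times E_a'$. Fix $X$ of rank $r=2tN$ and let $j=\dim XE_a$. We need $n_a+r-N\le j\le N-n_a$, so $t$ lies in the range (3).

Prescribing $j$ has codimension $(n_a-j)(r-j)$ in the choice of $E_a$. Requiring $E'_a$ to annihilate $XE_a$ adds $n_aj$. Since $j\le n_a$, the total is
$$n_ar-jr+j^2\ge N^2\phi_{q_a}(t).$$
By (3), these codimensions add up to at least $2Nr-r^2$. Forms of rank $r$, up to scale, have dimension $2Nr-r^2-1$. Generic subspaces therefore admit none.

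For the second claim, note that $\phi_q(t)/q^2=1-(1-t/q)_+^2$ is nonincreasing in $q$. Hence
$$\phi_q\ge(q/u)^2\phi_u\qquad\text{for }q\le u.\tag{7}$$
If all $q_a\le\frac12$, take $u=\frac12$ and use $\phi_{1/2}(t)=t(1-t)$. Otherwise let $q_1>\frac12$ and $u=1-q_1$. The other entries are at most $u$, and their squares sum to at least $u(2-u)$. For $t\le u$, (7) gives
$$\sum_a\phi_{q_a}(t)-4t(1-t)\ge t(2-4u)(1-t/u)\ge0.\qquad\square$$

### 2. Small singular values

Consider finitely many real projections $P_a$ of ranks $n_a=(q_a+o(1))N$, with $0<q_a<1$, each assigned to one copy. Those of one copy form a uniformly distributed family of mutually orthogonal projections. Different copies are independent. Let $T:\bigoplus_a\mathrm{Sym}(P_a)\to\mathrm{Sym}$ be the summation map.

**Lemma 2.** *(a) Suppose that $q_a>q_a^0$ for all $a$, where $q^0$ is a full rational list. Then there is a nondecreasing $h$ with $\int_0^1h(t)\,dt/t<\infty$ such that, for each $t>0$,*
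$$\mathrm{nul}_t\,T^*\le(h(t)+o(1))\,d,$$
*where $o(1)$ tends to zero in probability.*

*(b) The same holds for $\mathrm{nul}_t\,T$ if instead $\sum q_a^2<1$ and $q_a+q_{a'}<1$ for all $a\ne a'$.*

*Proof. Step 1: a complex model.* We have $TT^*Z=\sum_aP_aZP_a$. The trace of $Z\mapsto wZw^T$ on $\mathrm{Sym}$ is $((\mathrm{Tr}\,w)^2+\mathrm{Tr}\,w^2)/2$. Independently rotated families are asymptotically free, for both the orthogonal and the unitary group [16]. So the normalized $\ell$-th moment of $TT^*$ converges in probability to $\sum_w(\lim\tau(w))^2$, summed over words of length $\ell$ in the $P_a$.

The same limits hold for $\mathcal T\mathcal T^*$ on $\mathbb C^{N^2}$, where $\mathcal T$ is the block row $[V_a\otimes V'_a]_a$. Here the $V_a$ of each copy are disjoint $N\times n_a$ column blocks of a Haar unitary, the $V'_a$ are defined likewise, and the $2k$ unitaries are independent. Comparing the dimensions of the domains shows that $T^*T$ and $\mathcal T^*\mathcal T$ also have the same limiting eigenvalue counting measure, after division by $d$ and $N^2$.

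Let $\mu$ be the limiting measure of $TT^*$ in case (a) and of $T^*T$ in case (b). Put $h(t)=\mu([0,t^2])$. We must show that $\int\log x\,d\mu>-\infty$. Let $u(V,V')$ be $\log\det\mathcal T\mathcal T^*$ in case (a) and $\log\det\mathcal T^*\mathcal T$ in case (b). It suffices to prove, along a subsequence, that
$$\mathbb Eu\ge-KN^2,\tag{8}$$
because then $\int\log(x+\delta)\,d\mu\ge-K$ for every $\delta>0$. By Cauchy–Binet, $e^u$ is a sum of squared moduli of homogeneous polynomials of one degree, at most $2N^2$. In particular $u$ is plurisubharmonic in the entries of $V,V'$.

*Step 2: removing orthogonality.* Regard $u$ as a function of $2k$ square matrices $G_j$ through their column blocks. Set $\Phi(G)=\mathbb E\,u((U_jG_j)_j)$, with independent Haar unitaries $U_j$. On tuples of unitaries, $\Phi$ equals the left side of (8). Write a contraction as $W\,\mathrm{diag}(z)W'$ with $W,W'$ unitary and $|z_l|\le1$. The maximum principle in each $z_l$ shows that $\Phi$ is no larger on tuples of contractions.

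Now form the $G_j$ from *independent* Haar isometries $V_a,V'_a$, padded with zero columns. Their norms are bounded, and rescaling them to contractions changes $u$ by $O(N^2)$. It is therefore enough to prove (8) for independent isometries.

*Step 3: one good configuration.* In case (a), Lemma 1 gives subspaces of some fixed $\mathbb C^{N_0}$, of proportions $q^0_a$, for which $\mathcal T$ is onto.

In case (b), choose rationals $q_a^0>q_a$ satisfying the same strict inequalities, with common denominator $N_0$. Add lines until the squared dimensions sum to $N_0^2$. Lemma 1 makes this enlarged map bijective, so the original one is injective.

For $N$ a large multiple of $N_0$, tensor the subspaces with $\mathbb C^{N/N_0}$. Then enlarge them in case (a), or shrink them in case (b), to dimension $n_a$. The relevant least singular value stays bounded below. We obtain isometries $F_a,F'_a$ with $u(F,F')\ge-KN^2$.

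*Step 4: averaging around it.* Complete $F_a$ to a unitary $[F_a,F_a^\perp]$. A Haar subspace of dimension $n_a$ is the range of $F_a+F_a^\perp Z_a$. Here $Z_a=G_2G_1^{-1}$, where $G_1$ is the top square block of a complex Gaussian $N\times n_a$ matrix and $G_2$ is the rest. The joint law of all the $Z_a,Z_a'$ is invariant under a common phase, so the submean inequality gives
$$\mathbb E\,u(F+F^\perp Z,\,F'+F'^\perp Z')\ge u(F,F').$$
The matrix $\mathcal T$ on the left equals the one built from orthonormal bases of the same subspaces, multiplied by
$$H=\bigoplus_a(1+Z_a^*Z_a)^{1/2}\otimes(1+Z_a'^*Z'_a)^{1/2}\ge1 .$$
By Cauchy–Binet in an eigenbasis of $H$, this factor raises $u$ by at most $\log\det H^2$. The formula for Wishart determinants gives, with $\psi$ the digamma function,
$$\mathbb E\log\det(1+Z_a^*Z_a)=\sum_{l=1}^{n_a}\big[\psi(N-n_a+l)-\psi(l)\big]\le\log\tbinom N{n_a}+n_a\le2N.$$
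Thus $\mathbb E\log\det H^2\le KN^2$, and (8) follows. $\square$

### 3. A volume bound

Give $O(N)^k$ the metric induced by $\|\cdot\|_2$, and let $n=kN(N-1)/2$ be its dimension.

**Lemma 3.** *Let $F$ be a polynomial map of degree at most two from $O(N)^k$ to a Euclidean space of dimension at most $3kN^2$. With $\mathrm{Jac}\,F=\det(dF^*dF)^{1/2}$,*
$$\mathbb E\big[\mathrm{Jac}\,F\cdot\mathbf 1_{\|F\|_2^2\le6k}\big]\le K^{N^2},$$
*where $K$ depends only on $k$. In particular, a $\|\cdot\|_2$-ball of radius $r$ has Haar measure at most $K^{N^2}r^n$.*

*Proof.* By Cauchy–Binet, $\mathrm{Jac}\,F\le\sum_\alpha\mathrm{Jac}\,F_\alpha$, where $F_\alpha$ runs over the at most $2^{3kN^2}$ choices of $n$ coordinates. Together with the orthogonality relations, $F_\alpha=y$ is a system of $kN^2$ equations of degree at most two in $kN^2$ unknowns. By Bézout's theorem it has at most $2^{kN^2}$ nondegenerate solutions.

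The area formula bounds the integral of $\mathrm{Jac}\,F_\alpha$ over our set by this number times the volume of an $n$-ball of radius $\sqrt{6k}$. That volume is $N^{-n}e^{O(N^2)}$, and so is
$$\mathrm{vol}\,O(N)^k=\Big((2/N)^{N(N-1)/4}\prod_{j=1}^N|\mathbb S^{j-1}|\Big)^k .$$
For the last claim, take $F=(O-O^0)/r$. $\square$

## Appendix B. Derivation of the recovery results

Throughout this appendix the laws are saturating, with $I$ and $q_a$ as in Section II, and the $B_i$ are admissible.

### 1. Only near-scalars commute with almost all stresses

For $X\in\mathrm{Sym}$ and $Y\in\mathrm{Sym}^k$, put
$$U_XY=\Big(\sum_iY_i,\ ([X,Y_i])_i\Big),\qquad\Lambda_XY=(\mathrm{ad}\,Y,\ U_XY).$$
Call $X$ *$\eta$-nonscalar* if $\|X\|\le2$ and $\|X-\tau(X)\|_2\ge\eta$.

**Lemma 4.** *For each $\eta>0$ there are $c,\sigma>0$ such that, w.h.p., all $\eta$-nonscalar $X$ simultaneously satisfy*
$$\mathrm{nul}_\sigma\Lambda_X\le(S-1-c)d .$$

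*Proof.* Choose $\gamma>0$ with $q_a+3\gamma<p_a$ on $I$. Let $P_a$ be the image under $O_{i(a)}$ of the span of $n_a=\lfloor(q_a+3\gamma)N\rfloor$ fixed eigenvectors of $B_{i(a)}$ with eigenvalues $b_a+o(1)$. Put $x_a=\tau(XP_a)/\tau(P_a)$.

*Step 1: locating an atom.* We claim that for some $\zeta>0$, w.h.p. every $\eta$-nonscalar $X$ has an $a\in I$ with
$$\|(X-x_a)P_a\|_2\ge\zeta .\tag{9}$$
Suppose that (9) fails for all $a$. Then $|x_a-x_{a'}|\,\|P_aP_{a'}\|_2\le2\zeta$. For atoms of different copies, $\|P_aP_{a'}\|_2$ has a positive limit. At least two copies occur in $I$, so all the $x_a$ lie within $K\zeta$ of one $x\in[-2,2]$.

Hence $\|(X-x)Q\|_2\le K\zeta$ for $Q=\sum_IP_a$, and for every $\theta>0$,
$$\|X-x\|_2^2\le K\zeta^2/\theta^2+16\,\tau(\mathbf 1_{Q\le\theta}).$$
The limit of $Q$ is a sum of free projections whose traces add up to more than one, so it has no atom at zero. Choosing $\theta$ and then $\zeta$ small makes the right side less than $\eta^2$ w.h.p. This is a contradiction.

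*Step 2: two test subspaces.* Fix $a\in I$, and let $i=i(a)$ and $m=\lfloor\gamma N\rfloor$. Draw uniform $m$-dimensional subspaces $V\subset P_a$ and then $W\subset V^\perp$. For each $a'\in I$ of copy $i$, draw a uniform subspace $\hat P_{a'}\subset P_{a'}\cap(V+W)^\perp$ of dimension $n_{a'}-2m$. For the other copies, keep $\hat P_{a'}=P_{a'}$. By rotation invariance, Lemma 2(a) applies to the summation map $\hat T$ of this family.

Conditionally on the $O_j$, for any fixed $X$,
$$\mathbb E\|WXV\|_2^2=\frac m{N-m}\Big[\frac m{n_a}\|(1-P_a)XP_a\|_2^2+\frac{m(n_a-m)}{(n_a-1)(n_a+2)}\|P_a(X-x_a)P_a\|_2^2\Big].$$
Under (9) this is at least $\gamma^2\zeta^2/3$ for large $N$. Since $\|WXV\|_2\le2$, we get $\|WXV\|_2^2\ge c_1$ with conditional probability at least $c_1$, for a constant $c_1>0$.

The map $y\mapsto WXVy$ on $\mathrm{Sym}(V)$ has norm at most 2, and its squared singular values sum to $\frac12(m+1)N\|WXV\|_2^2$. On the event just described, it is therefore bounded below by $c_2$ on a subspace $E_2$ of dimension at least $c_2d$. The constants $c_1,c_2>0$ do not depend on $X$.

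Choose $\sigma_1$ with $h(\sigma_1)<c_2/4$. By Lemma 2 and Markov's inequality, w.h.p. the $O_j$ are such that, for each $a\in I$, the event $\mathrm{nul}_{\sigma_1}\hat T^*\le c_2d/4$ has conditional probability above $1-c_1$. On that event, $\hat T$ is bounded below by $\sigma_1$ on a subspace $E_1$ of dimension at least $(1-c_2/4)d$.

Fix such $O_j$, for which Step 1 also holds. Given $X$, take $a$ from (9), and take a draw for which both events occur.

*Step 3: counting.* View $E=E_1\oplus E_2$ inside $\mathrm{Sym}^k$, with $E_2$ in slot $i$. Then $\dim E\ge(1+3c_2/4)d$, and $\mathrm{ad}$ has norm $o(1)$ on $E$. For $Y=Y^1+y\in E$ we have $Y_i^1V=0$ and $WY_i=0$, so
$$W[X,Y_i]V=WXVy .$$
Consequently $c_2\|y\|_2\le\|[X,Y_i]\|_2$ and $\sigma_1\|Y^1\|_2\le\|\sum_jY_j\|_2+\|y\|_2$. Thus $U_X$ is bounded below on $E$ by a constant $\sigma_2>0$.

Let $F$ be a subspace on which $\Lambda_X$ has norm at most $\sigma\le\sigma_2/2$. For $e\in E$ and $f\in F$,
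$$\sigma_2\|e\|_2\le\|U_X(e+f)\|_2+\sigma\|f\|_2\le K\|e+f\|_2+\sigma\|e\|_2 .$$
So $\|e\|_2+\|f\|_2\le K\|e+f\|_2$, with $K$ independent of $\sigma$. The sum $E+F$ is therefore direct, and $\mathrm{ad}$ has norm at most $K\sigma+o(1)$ on it. For $\sigma$ small, (2) gives $\dim E+\dim F\le(S+c_2/4)d$. Take $c=c_2/2$. $\square$

### 2. Proof of Theorem 1(i)

The sufficient condition for saturation follows from Lemma 1.

If $Z$ is $\varepsilon_N$-compatible, then $X=C-Z$ satisfies $A_i':=A_i+X\in\mathcal B_i(\varepsilon_N)$ for all $i$. In particular $\|X\|\le2$ and $|\tau(X)|\le2\varepsilon_N$. The estimator $\widehat\Xi$ lies in the convex hull of such $Z$. It is thus enough to show, for each $\eta>0$, that w.h.p. no such $X$ is $\eta$-nonscalar. This event does not involve $C$.

Take $c,\sigma$ from Lemma 4. Choose finitely many atoms and numbers $0<r_a<p_a$ with $\sum r_a^2>S-c/2$. Fix a small $\delta>0$. The constants $K$ below do not depend on $\delta$.

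For large $N$, any such $X$ admits projections $R_a$ of rank $\lfloor r_aN\rfloor$, orthogonal within each copy, with
$$\|(A'_{i(a)}-b_a)R_a\|\le\delta.\tag{10}$$
Let $\mathcal Z$ be the set of triples $(O,X,R)$ satisfying (10), with $X$ $\eta$-nonscalar and $O$ in the event of Lemma 4. We bound the measure of its projection to $O(N)^k$.

*The linearization.* At a point of $\mathcal Z$ define, for antisymmetric $\Omega_i$ and symmetric $H$,
$$L(\Omega,H)=\big(R_a([\Omega_{i(a)},A_{i(a)}]+H)R_a\big)_a .$$
Identify $\bigoplus_a\mathrm{Sym}(R_a)$ with a subspace of $\mathrm{Sym}^k$. Then $L^*Y=(-\mathrm{ad}\,Y,\sum_iY_i)$. By (10), $\|[A'_i,Y_i]\|_2\le K\delta\|Y\|_2$, whence
$$\|\Lambda_XY\|_2\le2\|L^*Y\|_2+K\delta\|Y\|_2 .$$
With $\sigma'=\sigma/4$ and $\delta$ small, Lemma 4 gives $\mathrm{nul}_{\sigma'}L^*\le(S-1-c)d$. So $L$ has at least $(1+c/2)d$ singular values above $\sigma'$. Its domain has dimension $n+d$, and therefore
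$$\mathrm{nul}_{\sigma'}L\le n-cd/2.\tag{11}$$

*The covering.* Split $\mathcal Z$ into at most $(K/\theta)^{KN^2}$ classes, in each of which $O$ and $R$ vary by at most $\theta$ in operator norm. In one class, fix a base point, with matrices $O^0,A^0$ and linearization $L^0$. Give each point of the class the coordinates $z=(\Omega,X)$, where $\Omega_i$ is the antisymmetric part of $G_i=O_i(O_i^0)^T$.

Take two points of the class, the second marked by a tilde, and let $\Delta_i=\tilde G_i-G_i$. We have
$$\Delta_i\tilde G_i^T+G_i\Delta_i^T=0,\qquad\tilde A_i-A_i=\Delta_iA_i^0\tilde G_i^T+G_iA_i^0\Delta_i^T .$$
Up to errors of $\|\cdot\|_2$-norm $K\theta\|\Delta_i\|_2$, these identities give
$$\Delta_i=\tilde\Omega_i-\Omega_i,\qquad \tilde A_i-A_i=[\tilde\Omega_i-\Omega_i,A_i^0].$$
Also, (10) gives $\|\tilde R_a(\tilde A'_{i(a)}-A'_{i(a)})R_a\|\le2\delta$. Replacing $R_a$ and $\tilde R_a$ by their base values, we obtain
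$$\|L^0(\tilde z-z)\|_2\le K\theta\|\tilde z-z\|_2+K\delta .$$

Let $\pi$ project onto the right singular vectors of $L^0$ with singular values at most $\sigma'$. Then $\|v\|_2\le\|\pi v\|_2+\|L^0v\|_2/\sigma'$ for every $v$. Fixing $\theta$ small, independently of $\delta$, we find
$$\|\tilde O-O\|_2\le2\|\tilde z-z\|_2\le4\|\pi(\tilde z-z)\|_2+K\delta .$$
The points $\pi z$ lie in a bounded ball whose dimension is bounded by (11). So the rotations of one class are covered by $(K/\delta)^{n-cd/2}$ balls of radius $K\delta$.

By Lemma 3, all classes together have measure at most $K^{N^2}\delta^{cd/2}$. This tends to zero for a sufficiently small fixed $\delta$. The statement on $\mathcal R_N$ follows because the admissible sequences were arbitrary. $\square$

### 3. Proof of Theorem 1(ii)

Let $\mathcal O$ be the product of the conjugation orbits of the $B_i$. It is a connected real analytic manifold, so $\dim\mathcal N(A)$ takes its minimal value almost everywhere. For exact sequences, this value is at least $(S-1-o(1))d$.

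Consider the semialgebraic set of $A\in\mathcal O$ such that $A'=(A_i+X)_i\in\mathcal O$ for some $X\ne0$. On this set $X$ can be chosen as a semialgebraic function of $A$, and such a function is $C^1$ near every point outside a null set [17].

At such a point, differentiating $A\mapsto A'$ gives
$$T_A\mathcal O\subset T_{A'}\mathcal O+\{(H,\dots,H):H\in\mathrm{Sym}\}.$$
Taking orthogonal complements yields $\mathcal N(A')\subset\mathcal N(A)$. By minimality, equality holds almost everywhere. Each component $Y_i$ of a stress then commutes with both $A_i$ and $A_i'$, hence with $X$, hence with every spectral projection $Q$ of $X$.

Fix a small $\eta$. On the event of Lemma 4, this forces $\tau(Q)(1-\tau(Q))<\eta^2$. Apply this to the projections strictly below and strictly above a median eigenvalue $x$ of $X$. We find that $X-x$ has rank $r\le4\eta^2N$.

Next we show that $x=0$. Fix $a\in I$, and let $m(b)$ be the multiplicity of $b$ in $B_{i(a)}$. Since $A'_{i(a)}$ and $A_{i(a)}+x$ differ by rank $r$, we have $m(b-x)\ge m(b)-r$. For small $\eta$ and large $N$, it follows that $m(b_a-jx)\ge p_aN/2$ for $0\le j\le\lceil4/p_a\rceil$. This is impossible if $x\ne0$.

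So $X$ itself has rank $r$, with $1\le r\le4\eta^2N$. For $a\in I$, let $E_a$ and $E'_a$ be the $b_a$-eigenspaces of $A_{i(a)}$ and $A'_{i(a)}$, of common dimension $m_a$. They meet $\ker X$ in the same subspace, and they are orthogonal for the form $X$. Their images in $\mathbb R^N/\ker X$ therefore have equal dimension, at most $r/2$. In other words, the range of $X$ projects onto each $E_a$ with rank at most $r/2$.

For a fixed $r$-dimensional range, these are rank conditions on disjoint row blocks of generic $N\times r$ matrices, one matrix for each copy. Their total codimension in $O(N)^k$ is at least $\frac r2\sum_I(m_a-r/2)$. Since $\sum_Ip_a>2$, for small $\eta$ this exceeds $r(N-r)$, the dimension of the set of possible ranges. The remaining event has probability zero. $\square$

### 4. Proof of Theorem 3

Put $X=C^{-1/2}ZC^{-1/2}$. The matrix $A'_i=X^{-1/2}A_iX^{-1/2}$ has the same spectrum as $Z^{-1/2}M_iZ^{-1/2}$. Hence $\beta\le X\le1/\beta$ and $\tau(X^{-1}A_1)=\tau(A_1)+o(1)$. If $X^{-1}$ is close to a scalar, that scalar is thus close to one. It suffices to exclude, for each $\eta>0$, that $\beta X^{-1}$ is $\eta$-nonscalar.

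Choose the $r_a$ as in part 2. Let $R_a$ be the image under $X^{-1/2}$ of the span of $\lfloor r_aN\rfloor$ eigenvectors of $A'_{i(a)}$ with eigenvalues within $\delta$ of $b_a$. Then (10) and $L$ are replaced by
$$\|(A_{i(a)}-b_aX)R_a\|\le K\delta,\qquad L(\Omega,H)=\big(R_a([\Omega_{i(a)},A_{i(a)}]-b_aH)R_a\big)_a .$$
The covering argument applies with $A_{i(a)}-b_aX$ in place of $A'_{i(a)}-b_a$. Only (11) needs proof.

For $y=(y_a)\in\bigoplus_a\mathrm{Sym}(R_a)$, set
$$Y_i=\sum_{i(a)=i}y_a,\qquad Y^b_i=\sum_{i(a)=i}b_ay_a,\qquad\hat Y_i=\tfrac12(A_iY_i+Y_iA_i).$$
Then $L^*y=-(\mathrm{ad}\,Y,\sum_iY_i^b)$. Within one copy the matrices $X^{1/2}y_aX^{1/2}$ have orthogonal ranges, and $A_i\ge\beta$. Hence $\|y\|_2\le K\|\hat Y\|_2$.

Up to errors $K(\|L^*y\|_2+\delta\|y\|_2)$, we have $\hat Y_i=XY_i^b=Y_i^bX$. So $\sum_i\hat Y_i$ and $[X^{-1},\hat Y_i]$ vanish to this accuracy, as does $\mathrm{ad}\,\hat Y$. For small $\sigma'$ and $\delta$, we conclude that $\mathrm{nul}_{\sigma'}L^*\le\mathrm{nul}_\sigma\Lambda_{\beta X^{-1}}$. Lemma 4 now gives (11). $\square$

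## Appendix C. Derivation of the lower bounds

### 1. Proof of Theorem 2(i)

*Step 1: reduction to differences.* Since $\mathcal R_N$ is monotone, we may take $\varepsilon$ small. Let the eigenvalues of $B_i$ be quantiles of $\nu_i$. For $i\ge2$, add to $A_i$ an independent matrix, uniform on the operator norm ball of radius $\varepsilon$. The resulting noises are independent and rotational invariant, and they lie in $\mathcal B_i(2\varepsilon)$ for large $N$.

Write $D=(M_i-M_1)_{i\ge2}$ and $\partial A=(A_i-A_1)_{i\ge2}$. Given $O$, the variable $D$ is uniform on $\{\|D-\partial A\|\le\varepsilon\}$.

Estimating $C$ is the same as estimating $A_1$, and we may truncate the estimate of $A_1$ so that the loss is bounded. At fixed $N$, draw $C$ uniformly from a ball whose radius tends to infinity. Then $M_1$ becomes independent of the noises in total variation. Hence
$$\mathcal R_N(2\varepsilon)\ge\inf_g\mathbb E\|A_1-g(D)\|_2^2.\tag{12}$$

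*Step 2: a determinant bound.* Let $J\Omega=([\Omega_i,A_i])_i$ be the derivative of $O\mapsto A$. Its adjoint is $-\mathrm{ad}$. Let $m=(k-1)d$, and let $s_1\ge\dots\ge s_m$ be the singular values of $\mathrm{ad}\,\partial^*$. We claim that w.h.p.
$$\sum_{l\le m}\log\max(\varepsilon,s_l)\ge-K_0d,\quad\text{with $K_0$ independent of }\varepsilon.\tag{13}$$

Cut the line, for each $\nu_i$, into finitely many intervals of positive masses $q_a$. For sufficiently fine cuts, our hypotheses give $\sum q_a^2<1$ and $q_a+q_{a'}<1$. Choose cut points $x$ at which the distribution function is differentiable, so that $\nu_i([x-t,x+t])\le Kt$ for all $t>0$. Let $P_a$ be the corresponding spectral projections of the $A_i$, and let $\Pi$ project $\mathrm{Sym}^k$ onto $\bigoplus_a\mathrm{Sym}(P_a)$. Lemma 2(b) applies to their summation map $T$.

Fix $t\le1/2$, and consider a subspace on which $\sum_iY_i=0$ and $\|\mathrm{ad}\,Y\|_2\le t^2\|Y\|_2$. In eigenbases of the $A_i$, require an entry of $Y_i$ to vanish whenever its two eigenvalues lie in different intervals at distance at most $t$. This imposes at most $(Kt^2+o(1))d$ conditions. On the remaining subspace $\|(1-\Pi)Y\|_2\le t\|Y\|_2$. So $\Pi$ is injective there, and
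$$\|T\Pi Y\|_2\le\sqrt k\,\|(1-\Pi)Y\|_2\le2\sqrt k\,t\,\|\Pi Y\|_2 .$$
The map $\partial^*$ does not decrease norms, and its range is $\{\sum_iY_i=0\}$. Therefore
$$\#\{l:s_l\le t^2\}\le\big(h(2\sqrt k\,t)+Kt^2+o(1)\big)d .$$
The left side of (13) is at least $-\int_\varepsilon^1\#\{l:s_l\le t\}\,dt/t$. Bounded convergence on $[\varepsilon,1]$ and the integrability of $h(t)/t$ give (13).

*Step 3: small balls.* Let $c_0=(1-S)/2$. By (2), there is $\sigma>0$ such that $J$ has at least $m+c_0d$ singular values above $\sigma$ for large $N$. Let $\varepsilon\le\eta<\sigma$.

For a fixed value of $D$, put $\hat A_i=g(D)+D_i$, with $D_1=0$, and define
$$F(O)=\Big(O,\ \frac{A-\hat A}\eta,\ \frac{\partial A-D}\varepsilon\Big).$$
Let $\mathcal E_D$ be the set of $O$ satisfying (13), $\|\partial A-D\|\le\varepsilon$ and $\|A_1-g(D)\|_2\le\eta$. On this set $\|F\|_2^2\le6k$. Moreover,
$$dF^*dF=1+\eta^{-2}J^*J+\varepsilon^{-2}(\partial J)^*\partial J .$$
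For $l\le m$, the $l$-th largest singular value of $dF$ is at least $\max(1,s_l/\varepsilon)$. The next $\lfloor c_0d\rfloor$ are at least $\sigma/\eta$, and the others are at least one. Lemma 3 and (13) give
$$\mathbb P(\mathcal E_D)\le K^{N^2}\varepsilon^m(\eta/\sigma)^{\lfloor c_0d\rfloor}.$$

Now integrate over $\|D\|\le3$ against the conditional density of $D$. This multiplies the bound by the volume ratio $(3/\varepsilon)^m$, so $\varepsilon$ cancels:
$$\mathbb P\big(\|A_1-g(D)\|_2\le\eta\big)\le o(1)+K^{N^2}(\eta/\sigma)^{\lfloor c_0d\rfloor}.$$
This holds uniformly in $g$, with $K$ independent of $\eta$ and $\varepsilon$. For a sufficiently small fixed $\eta$, the right side tends to zero. By (12), $\liminf_N\mathcal R_N(2\varepsilon)\ge\eta^2$ for all small $\varepsilon$. $\square$

### 2. Proof of Theorem 2(ii)

Solutions correspond to the fibre through $A$ of the restriction of $\partial$ to the product of orbits $\mathcal O$. Almost surely this map has constant rank near $A$. The fibre is then locally a manifold. Its tangent space consists of the $X$ orthogonal to all the commutants, so its dimension is
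$$d-\dim\ker(\mathrm{ad})+\dim\mathcal N(A).\tag{14}$$
By (2), this is at least $(1-S-o(1))d$. $\square$

### 3. Three copies

Assume (5). If $p=1/2$, it says that $3s>1$, and Theorem 1 applies directly.

If $p>1/2$, choose a rational $q\in(\frac12,\frac23]$ below $p$, and put $u=2-3q$. Choose also finitely many rationals $q_j\le u$, below the masses of other atoms of $\nu$, with $3\sum_jq_j^2\ge u^2$. Condition (5) makes this possible. (When $p>2/3$, take $q=2/3$ and no $q_j$.) For $t\le1-q$,
$$3\phi_q(t)-4t(1-t)=t^2-2ut\ge-\phi_u(t),$$
while $3\sum_j\phi_{q_j}\ge\phi_u$ by (7). Three repetitions of this list are therefore full.

Now assume the opposite strict inequality, so that $p<2/3$, and let the sequences be exact. The three large eigenspaces meet pairwise in dimension at least $(2p-1-o(1))N$. Almost surely their triple intersection is zero. Each symmetric $y$ supported on a pairwise intersection gives a stress such as $(y,-y,0)$, and these three families of stresses are linearly independent. So (14) is at least $(\kappa-o(1))d$, where
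$$\kappa=1-3s+3(2p-1)^2=(2-3p)^2-3(s-p^2)>0 .$$

### 4. Two copies

The reduction (12) also holds without the added perturbation, with $D=A_2-A_1$. Averaging $g$ over rotations does not increase the risk, so we may take $g$ rotation equivariant. Then $g(D)$ commutes with the reflections in the eigenspaces of $D$, and hence with $D$. It follows that
$$\|[A_1,A_2]\|_2=\|[A_1-g(D),D]\|_2\le4\|A_1-g(D)\|_2 .$$
By asymptotic freeness, $\mathbb E\|[A_1,A_2]\|_2^2\to2\,\mathrm{Var}(\nu_1)\mathrm{Var}(\nu_2)$. This proves (6).
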